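# Escape Times of Fractional Underdamped Langevin Dynamics: Heavy Tails Postpone the Kramers Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional underdamped Langevin dynamics (FULD) corrects the continuous-time model of SGD with momentum so that it targets the Gibbs distribution under $\alpha$-stable gradient noise. It has remained open whether the corrected dynamics keeps the main attraction of heavy tails, namely fast escape from local minima. We answer this question for double-well losses. We prove an Eyring–Kramers law, with its exact prefactor, for every $\alpha\in(0,2)$ and in every dimension. Thus retargeting restores the Arrhenius law, and at equal mean-square speed FULD beats the best fixed-friction Gaussian dynamics by a factor of at most $\sqrt{\pi/2}$. At weak friction, however, heavy tails give an exponential advantage. Gaussian dynamics slows down once the friction is below a power of the temperature. For generic saddles, we prove that FULD keeps its full escape rate down to *exponentially* small friction. In dimension one we obtain the whole phase diagram: beyond a sharp threshold, the barrier $\Delta$ is replaced by $\alpha\Delta/(1+\alpha)$.

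## 1. Introduction

Training a neural network requires minimizing a non-convex loss $f:\mathbb R^d\to\mathbb R$, often by stochastic gradient descent with momentum. When the gradient noise is heavy-tailed, a standard continuous-time model of this algorithm is

$$dv_t=-(\gamma_0v_t+\nabla f(x_t))\,dt+(\gamma_0/\beta)^{1/\alpha}dL_t,\qquad dx_t=v_t\,dt. \tag{1}$$

Here $\gamma_0$ is the friction, $\beta$ is the inverse temperature, and $L$ has independent symmetric $\alpha$-stable coordinates.

Şimşekli, Zhu, Teh and Gürbüzbalaban (2020) pointed out that (1) is biased: its stationary density can peak away from the minima of $f$. Their remedy, FULD, replaces the position equation by

$$dx_t=\nabla K_\beta(v_t)\,dt,\qquad K_\beta(v)=\beta^{-1}G(\beta^{1/\alpha}v), \tag{2}$$

where $e^{-G}$ is a product of stable densities. The measure $e^{-\beta(f+K_\beta)}dx\,dv$ is then invariant. They display the kinetic energy as $G$, which is (2) at $\beta=1$. At other temperatures the rescaling is needed, because $e^{-\beta K_\beta}$ must be proportional to the stationary density of the free velocity.

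Heavy tails are attractive because they shorten escape times. In overdamped dynamics one large jump can cross a barrier, so escape takes a time polynomial in $\beta$ (Imkeller & Pavlyukevich, 2006; Nguyen et al., 2019). The FULD paper leaves the underdamped counterpart open. For the corrected dynamics, this asks whether any advantage of heavy tails survives the removal of the bias.

There are two obstacles. First, the dynamics stays nonlinear and nonlocal when we magnify a saddle point, so the Gaussian calculations behind the classical escape laws are unavailable. Second, the dimensionless friction of (1)–(2) is $\gamma_0\beta^{1/2-1/\alpha}$, which tends to zero. The model therefore lies in a nearly Hamiltonian regime, where a particle may cross a barrier many times before it settles.

**Contributions:** We prove that the escape time of FULD is asymptotically exponential, and we find its mean up to a factor $1+o(1)$ in every dimension. The result covers fixed friction, the scaling of (1)–(2), and frictions that are exponentially small in $\beta$. It follows that FULD escapes exponentially faster than Gaussian dynamics at exponentially weak friction. For $d=1$ we identify the exact exponent at every such friction. The main new tool is a deterministic estimate showing that a trajectory started at the saddle travels only a distance $O(\sqrt{\log t})$ in time $t$.

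## 2. Technical Background & Related Work

Fix $\alpha\in(0,2)$. Let $e^{-g}$ be the density with characteristic function $e^{-|\omega|^\alpha/\alpha}$, and put

$$G(w)=\sum_{i=1}^d g(w^i),\qquad \varphi=\nabla G,\qquad I=\int (g')^2e^{-g}=\int g''e^{-g}.$$

Symmetric stable laws are scale mixtures of Gaussians and have classical tail expansions (Zolotarev, 1986). Consequently $g$ is smooth and even, $g'>0$ on $(0,\infty)$, $g''(0)>0$, and

$$g(s)=(1+\alpha)\log(1+|s|)+O(1),\qquad |g'(s)|\le \frac{C}{1+|s|},\qquad |g''(s)|\le C. \tag{3}$$

Set $y=\sqrt\beta\,x$, $w=\beta^{1/\alpha}v$ and $U(y)=\beta f(y/\sqrt\beta)$. With time measured in units of $\beta^{1/2-1/\alpha}$, FULD becomes

$$dy_t=\varphi(w_t)\,dt,\qquad dw_t=-\nabla U(y_t)\,dt-\gamma w_t\,dt+\gamma^{1/\alpha}dL_t, \tag{4}$$

where $\gamma=\gamma_0\beta^{1/2-1/\alpha}$. We study (4) for an arbitrary bounded positive friction $\gamma=\gamma_\beta$. We write

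$$z=(y,w),\qquad H=U+G,\qquad \mu(dz)=e^{-H(z)}dz,$$

and we do not normalize $\mu$. For $\alpha=2$, equation (4) is the classical underdamped Langevin dynamics.

Kramers (1940) predicted that the Gaussian escape rate first increases as the friction is reduced, and then turns over and becomes proportional to the friction; see also Mel'nikov & Meshkov (1986). Rigorous sharp rates are known for reversible diffusions (Bovier et al., 2004; Menz & Schlichting, 2014). They are also known for kinetic diffusions at fixed friction (Hérau et al., 2011; Bony et al., 2022; Lee et al., 2025; Wang & Zhu, 2026). Normand (2023) treats a nonlocal collision operator with Gaussian equilibrium, and Le Peutrec et al. (2022) treat one-dimensional velocity-jump processes. These results do not cover (4).

The closest work on FULD is by Bao & Wang (2024), who prove $L^2$-exponential ergodicity of a rotationally invariant variant at fixed temperature. Batisse et al. (2026) study topological and spectral properties of Lévy-driven kinetic Langevin processes. We are not aware of earlier low-temperature asymptotics for FULD.

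We borrow three ideas: the reactive-flux description of rates (Chandler, 1978), the hypocoercive functional of Dolbeault et al. (2015), and the transit orbits of Conley (1968).

## 3. Escape Times of Fractional Underdamped Langevin Dynamics

We work with the following landscapes. The proofs are in the supplementary document.

**Assumption 1.** The loss $f$ is a smooth Morse function with bounded Hessian, $\liminf_{|x|\to\infty}|\nabla f(x)|>0$, and $f(x)\ge c|x|-C$ for some $c>0$. It has exactly two local minima $m,m'$, with $f(m')\le f(m)<0$. The origin is the only critical point on $\{f=0\}$ and has index one. The minima lie in different components $\Omega\ni m$ and $\Omega'\ni m'$ of $\{f<0\}$, and $\overline\Omega\cap\overline{\Omega'}=\{0\}$.

The barrier is $\Delta=-f(m)$. Let $A=\nabla^2f(0)$. Let $-\lambda$ be its negative eigenvalue, with unit eigenvector $e$ pointing into $\Omega'$.

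**Assumption 2.** All principal minors of $A$ are nonzero.

Assumption 2 is generic, and it is automatic when $d=1$. It refers to coordinates because $G$ does. We use it only when $\gamma_\beta\to0$.

We start (4) from local equilibrium, $\nu=\mu(\,\cdot\mid x\in\Omega)$, and define the escape time

$$\tau=\inf\{t:x_t\in B\},\qquad B=\{x\in\Omega':f(x)\le-\Delta/2\}.$$

Let $p\in(0,1]$ be the limiting Gibbs weight of $\Omega'$ as $\beta\to\infty$. It equals one if $f(m')<f(m)$.

### 3.1. The Eyring–Kramers law

The prefactor comes from the *saddle model*. This is (4) with $U$ replaced by $Q(y)=\frac12y\cdot Ay$ and with a fixed friction $\gamma\ge0$. It preserves the infinite measure $\mu_\infty=e^{-Q-G}dz$. Put

$$N(t)=\int\mathbb P_z\big((y_0\cdot e)(y_t\cdot e)<0\big)\,\mu_\infty(dz).$$

The function $N$ is locally bounded because $\varphi$ is bounded, and subadditive because $\mu_\infty$ is invariant. We may therefore define

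$$\mathcal K(\gamma)=\lim_{t\to\infty}\frac{N(t)}{2t},\qquad \kappa(\gamma)=(2\pi)^{1-d/2}|\det A|^{1/2}\,\mathcal K(\gamma). \tag{5}$$

These numbers depend only on $\alpha$, $A$ and $\gamma$.

**Theorem 1.** *Under Assumptions 1 and 2, there is $a_*=a_*(f,\alpha)>0$ with the following property. Suppose that*

$$\gamma_\beta\to\gamma_\infty\in[0,\infty),\qquad \gamma_\beta\ge e^{-a_*\beta}.$$

*Then $0<\kappa(\gamma_\infty)<\infty$, and as $\beta\to\infty$,*

$$\mathbb E_\nu\tau=(1+o(1))\,\frac{2\pi}{\kappa(\gamma_\infty)}\sqrt{\frac{|\det A|}{\det\nabla^2f(m)}}\;e^{\beta\Delta}. \tag{6}$$

*The ratio $\tau/\mathbb E_\nu\tau$ converges in law to a standard exponential variable. The $L^2$ spectral gap of (4) is $(1+o(1))/(p\,\mathbb E_\nu\tau)$. If $d=1$, every $a_*\in(0,\Delta/(1+\alpha))$ is admissible.*

In particular, (6) holds for (1)–(2) with the constant $\kappa(0)$, whatever the value of $\gamma_0$. The next result describes the prefactor.

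**Proposition 1.** *For every $\gamma\ge0$ and every dimension, $\kappa(\gamma)\le\sqrt{\pi\lambda I/2}$. If $e$ is a coordinate direction, then*

$$\kappa(0)=\sqrt{2\lambda/\pi}\;\alpha^{1/\alpha}\,\Gamma(1+1/\alpha).$$

### 3.2. Exponentially weak friction

We now remove the lower bound on the friction.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $a_*$ be as in Theorem 1, and let $\gamma=\gamma_\beta>0$ be bounded. For every $\theta\in(0,\alpha/(1+\alpha))$ there are $c,C>0$ such that, for large $\beta$,*

$$c\max\{e^{\beta\Delta},\gamma^{-1}e^{\theta\beta\Delta}\}\le\mathbb E_\nu\tau\le C\max\{e^{\beta\Delta},\gamma^{-1}e^{\beta(\Delta-a_*)}\}. \tag{7}$$

*If $d=1$ and $\gamma=e^{-a\beta}$ with $a\ge0$, then*

$$\lim_{\beta\to\infty}\frac1\beta\log\mathbb E_\nu\tau=\max\Big\{\Delta,\;a+\frac{\alpha}{1+\alpha}\Delta\Big\}. \tag{8}$$

*For the Gaussian dynamics ($\alpha=2$), in contrast, $\mathbb E_\nu\tau\ge c\,\gamma^{-1}\beta^{-d}e^{\beta\Delta}$.*

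At the same friction, FULD is therefore faster than Gaussian dynamics by a factor of at least $c\beta^{-d}\min\{\gamma^{-1},e^{a_*\beta}\}$. Formula (8) also shows that the threshold $\Delta/(1+\alpha)$ in Theorem 1 is sharp.

The mechanism is the logarithmic growth of $G$. A particle that descends a height $E$ in $U$ without losing energy must acquire momentum exponential in $E$. The force is only polynomial in $\beta$, so a macroscopic descent takes exponentially long. Even a tiny friction then has time to act before the particle can return to the saddle.

### 3.3. Connections to existing approaches

Each velocity coordinate of FULD has mean square $I$. Gaussian dynamics with the same mean-square speed has the prefactor $\frac12(\sqrt{\gamma^2+4\lambda I}-\gamma)$ in (6), by a time change in the formula of Lee et al. (2025). The supremum of this prefactor over $\gamma$ is $\sqrt{\lambda I}$. By Proposition 1, no tail index improves on it by more than $\sqrt{\pi/2}\approx1.25$.

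Some gain does occur. For Cauchy noise and a coordinate-aligned saddle, $I=1/2$ and $\kappa(0)=(2/\sqrt\pi)\sqrt{\lambda I}\approx1.13\sqrt{\lambda I}$.

As an example, take the loss $x^4/4-x^2/2$ used in the experiments of Şimşekli et al. (2020), modified far away to satisfy Assumption 1. For $\alpha=1$ we get $\mathbb E_\nu\tau\sim\pi^{3/2}e^{\beta/4}$ whenever $\gamma\to0$ and $\gamma\ge e^{-a\beta}$ for some $a<1/8$.

## 4. Conclusion and Future Directions

Retargeting heavy-tailed momentum dynamics through FULD removes polynomial-time escape. What remains is a strong insensitivity to friction: the Kramers turnover moves from polynomially to exponentially small values.

Our results concern two wells, continuous time, and a start from local equilibrium. For $d\ge2$ we have not identified the largest admissible $a_*$. By (7) it is at most $\Delta/(1+\alpha)$, and equality may depend on the global Hamiltonian dynamics. It would also be useful to know how much of the insensitivity to friction survives discretization.

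---

# Supplementary Document

Constants $c,C$ do not depend on $\beta$, and subscripts indicate further dependence. Norms and inner products are those of $L^2(\mu)$ unless stated otherwise. A set of positions is identified with the corresponding subset of phase space. We write $P_t$ and $\mathcal L$ for the semigroup and generator of (4). The operator $\Pi$ averages in $w$ against $e^{-G}$, and $u^\perp=u-\Pi u$.

Let $\xi_t=\gamma^{1/\alpha}\int_0^te^{-\gamma(t-s)}dL_s$. The law of $\sup_{t\le M/\gamma}|\xi_t|$ does not depend on $\gamma$. Given $\xi$, the pair $(y,w-\xi)$ solves an ODE with uniformly Lipschitz coefficients. Hence, if $\gamma_\beta\to\gamma_\infty$, the solution from a fixed point converges in probability to that of the saddle model, uniformly on bounded time intervals. We call this *local convergence*.

## 5. Estimates on the Semigroup

Let $\mathcal X=\varphi\cdot\nabla_y-\nabla U\cdot\nabla_w$.

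**Lemma 1.** *Let $U$ be any smooth function with bounded Hessian, and let $\gamma\ge0$. Then $\mu$ is invariant and*

$$\|P_tu\|^2+\alpha\gamma\int_0^t\|(P_su)^\perp\|^2ds\le\|u\|^2. \tag{9}$$

*For a function $\zeta(y)$ and a vector field $F(y)$, both in $C_c^\infty$,*

$$\mathcal L^*\zeta=-\varphi\cdot\nabla\zeta,\qquad \mathcal L^*(\varphi\cdot F)=-(\mathcal X+\gamma)(\varphi\cdot F). \tag{10}$$

*Proof.* Let $R_s$ be composition with the Hamiltonian flow, which preserves $\mu$. Let

$$O_su(y,w)=\mathbb E\,u\big(y,\;e^{-\gamma s}w+(1-e^{-\alpha\gamma s})^{1/\alpha}w'\big),\qquad w'\sim e^{-G}.$$

By stability, $O_s$ also preserves $\mu$.

Alternating the two steps gives a consistent scheme for the ODE above, with $\xi$ frozen on the time grid. It converges pathwise by Gronwall's inequality. Take $u$ bounded and continuous with bounded support in $y$. Then $(R_sO_s)^{\lfloor t/s\rfloor}u\to P_tu$ boundedly and pointwise as $s\to0$. Since $\varphi$ is bounded, the supports stay in a fixed ball in $y$, so the convergence also holds in $L^1(\mu)$ and $L^2(\mu)$. This proves invariance. Strong continuity of $P_t$, and convergence for every $u\in L^2(\mu)$, follow by density.

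If $e^{-\alpha\gamma s}=j/n$, the momenta before and after the step $O_s$ are rescaled sums of the first $j$ and of all $n$ terms of an i.i.d. sequence. Hoeffding's decomposition, as in Dembo et al. (2001), gives $\|O_su^\perp\|^2\le(j/n)\|u^\perp\|^2$. By continuity, for every $s$,

$$\|R_sO_su\|^2\le\|u\|^2-(1-e^{-\alpha\gamma s})\|u^\perp\|^2.$$

Summing along the scheme and letting $s\to0$ proves (9).

Integration by parts and $\nabla_wO_s=e^{-\gamma s}O_s\nabla_w$ give $O_s^*\varphi=e^{-\gamma s}\varphi$. So for $\Psi=\zeta$ or $\Psi=\varphi\cdot F$, the quotient $(O_s^*R_{-s}\Psi-\Psi)/s$ converges in $L^2$ to the expression $\Psi'$ claimed in (10). Telescoping yields $\langle\Psi,P_tu-u\rangle=\int_0^t\langle\Psi',P_su\rangle ds$, which is (10). ∎

Let $\Lambda=-\sum_i\partial_i^2+\nabla U\cdot\nabla$ on $L^2(e^{-U}dy)$. This operator is essentially self-adjoint on $C_c^\infty$. Put

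$$\mathcal E(u)=\|u^\perp\|^2+\langle\Lambda(1+\Lambda)^{-1}\Pi u,\Pi u\rangle.$$

**Lemma 2.** *For every $u\in L^2(\mu)$, $\int_0^\infty\mathcal E(P_tu)\,dt\le C\gamma^{-1}\|u\|^2$.*

*Proof.* Since $\nabla^2U$ is uniformly bounded, integration by parts and Bochner's identity give

$$\big\||\nabla U|F\big\|\le C(\|F\|+\|\nabla F\|),\qquad \|\nabla^2\zeta\|^2\le\|\Lambda\zeta\|^2+C\|\nabla\zeta\|^2.$$

For $\zeta\in D(\Lambda)$ put $n^2=\|\Lambda\zeta\|^2+\|\nabla\zeta\|^2$. By (10) and closure,

$$\|\mathcal L^*(\varphi\cdot\nabla\zeta)\|\le Cn,\qquad \Pi\mathcal L^*(\varphi\cdot\nabla\zeta)=I\Lambda\zeta.$$

Define $\mathcal Bu=\varphi\cdot\nabla\zeta$ with $\zeta=(1+\Lambda)^{-1}\Pi u$. Then $\|\mathcal B\|\le\sqrt I$, and $n^2=\langle\Lambda\zeta,\Pi u\rangle$ is the second term of $\mathcal E(u)$. For $u\in D(\mathcal L)$ we obtain

$$\langle\mathcal Lu,\mathcal Bu\rangle\ge In^2-Cn\|u^\perp\|.$$

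Next let $j=\Pi(\varphi u)$, so that $\|j\|\le\sqrt I\|u^\perp\|$. The function $\mathcal B^*u$ represents the functional $\zeta\mapsto\langle j,\nabla\zeta\rangle$ in $H^1(e^{-U})$, so its $H^1$ norm is at most $\|j\|$. The first identity in (10) extends to $H^1$ and gives

$$\langle\mathcal B^*u,\mathcal Lu\rangle=-\langle\nabla\mathcal B^*u,j\rangle\ge-I\|u^\perp\|^2.$$

Along the semigroup, therefore, $\frac I2n^2\le\frac d{dt}\langle u,\mathcal Bu\rangle+C\|u^\perp\|^2$. Integrate in time, use (9) and the boundedness of $\gamma$, and conclude by density. ∎

**Lemma 3.** *Let $0<\theta<\alpha/(1+\alpha)$. For every starting point $z$,*

$$\mathbb P_z\Big(\sup_{t\le M/\gamma}|H(z_t)-H(z)|\ge K\Big)\le2e^{C_\theta M-\theta K}.$$

*Moreover,*

$$\int_\Omega\mathbb P_z(x\text{ leaves }\Omega\text{ by time }M/\gamma)\,\mu(dz)\le C_{M,\theta}\,e^{(1-\theta)\beta\Delta}. \tag{11}$$

*Proof.* We have $\mathcal XH=0$. So the generator applied to $e^{\pm\theta H}$ equals $\gamma e^{\pm\theta H}$ times

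$$\sum_i\Big(\mp\theta w^ig'(w^i)+c_\alpha\,\mathrm{p.v.}\!\int\frac{e^{\pm\theta(g(w^i+s)-g(w^i))}-1}{|s|^{1+\alpha}}\,ds\Big).$$

This expression is bounded by (3). For small $s$ use Taylor's formula. For large $s$ the numerator is $O(|s|^{\theta(1+\alpha)})$, and $\theta(1+\alpha)<\alpha$. By Itô's formula, $e^{\pm\theta H(z_t)-C_\theta\gamma t}$ are nonnegative supermartingales, and the maximal inequality gives the first claim.

On $\partial\Omega$ we have $H\ge G(0)$. Hence the left side of (11) is at most $C_{M,\theta}\int_\Omega e^{-(1-\theta)H}dz$. The integral in $w$ is finite because $(1-\theta)(1+\alpha)>1$. Laplace's method in $y$ gives (11). ∎

## 6. Reduction to the Flux Through the Saddle

We first construct a function that labels the wells. Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Choose $r>0$ so small that

$$U(y)\ge c|y|^2-C(y\cdot e)^2\quad\text{for }|x|\le2r. \tag{12}$$

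By the Morse lemma we may also assume that, in this ball, the parts of $\{f<0\}$ with $x\cdot e<0$ and $x\cdot e>0$ lie in $\Omega$ and $\Omega'$, respectively.

Take cutoffs $\chi_1,\chi_2\in C_c^\infty(\mathbb R^d;[0,1])$. Let $\chi_1=1$ for $|x|\le r$ and $\chi_1=0$ for $|x|\ge3r/2$. Let $\chi_2=1$ near $\overline{\Omega'}\cap\{|x|\ge r\}$ and $\chi_2=0$ near $\overline\Omega\cap\{|x|\ge r\}$. Define

$$h(y)=\chi_1(x)\vartheta(y\cdot e)+(1-\chi_1(x))\chi_2(x),\qquad J=\varphi\cdot\nabla_y h.$$

Then $\frac d{dt}h(y_t)=J(z_t)$.

By compactness there is $\eta>0$ such that, for large $\beta$, $h$ is locally constant with values in $\{0,1\}$ on $\{f\le\eta,\ |x|\ge r\}$. Together with (12), this has three consequences.

- The quantities $\mu(0<h<1)$, $\|\nabla h\|$ and $\|J\|_{L^1(\mu)}$ are $O(1)$.
- Up to $o(1)$ in $L^1(\mu)$, $J$ equals $J_\infty\mathbf 1_{|x|\le r}$, where $J_\infty=(\varphi\cdot e)\vartheta'(y\cdot e)$.
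- The function $1-h-\mathbf 1_\Omega$ is supported in $\{U\ge-C\}$, so its squared norm is $O(\beta^{d/2})$.

Let $\bar h$ be $h$ minus its mean, and let $\hat h=\bar h/\|\bar h\|$. Laplace's method gives

$$Z:=\mu(\Omega)\sim(2\pi)^{d/2}\det\nabla^2f(m)^{-1/2}e^{\beta\Delta},\qquad \|\bar h\|^2\sim pZ. \tag{13}$$

Write $\mathbb E_\mu=\int\mathbb E_z\,\mu(dz)$. The central quantity is

$$D(t)=\tfrac12\mathbb E_\mu\big(h(y_t)-h(y_0)\big)^2=\int_0^t\mathbb E_\mu\big[J(z_0)h(y_s)\big]ds. \tag{14}$$

For the second equality, write half the square as $\int_0^tJ(z_s)(h(y_t)-h(y_s))ds$, then use stationarity and $\int Jh\,d\mu=0$. In particular $D$ is uniformly Lipschitz. We also have $\hat D(t):=D(t)/\|\bar h\|^2=\langle\hat h,(1-P_t)\hat h\rangle$.

Define $D_\infty$ by (14) in the saddle model, with $h=\vartheta(y\cdot e)$. Since $\vartheta(y\cdot e)-\mathbf 1_{y\cdot e>0}\in L^2(\mu_\infty)$, we have $\sqrt{2D_\infty(t)}=\sqrt{N(t)}+O(1)$. Thus

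$$D_\infty(t)/t\to\mathcal K(\gamma)\quad\text{as }t\to\infty. \tag{15}$$

**Lemma 4.** *For large $\beta$, the semigroup has a spectral gap $\rho$, attained by a simple real eigenvalue, and the following hold.*

1. *$\rho/\gamma\ge c/Z$ and $\rho/\gamma\to0$.*
2. *For all $t\ge0$, $\big|\hat D(t)^{1/2}-(1-e^{-\rho t})^{1/2}\big|\le C(\rho/\gamma)^{1/2}$.*
3. *On mean-zero functions, $\|P_t-e^{-\rho t}\hat h\otimes\hat h\|\le o(1)+Ce^{-c\gamma t}$, uniformly in $t$.*

*Proof.* We use two known facts about $\Lambda$ under Assumption 1. Apart from two eigenvalues, its spectrum lies in $[c,\infty)$, by the harmonic approximation (Simon, 1983). Its first nonzero eigenvalue is at least $ce^{-\beta\Delta}$, by the Eyring–Kramers formula for the Poincaré constant (Menz & Schlichting, 2014).

Since $\langle\hat h,\Lambda\hat h\rangle=O(1/Z)$, the function $\hat h$ is within $O(Z^{-1/2})$ of the corresponding unit eigenfunction. It follows that, for mean-zero $u$,

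$$\mathcal E(u)\ge c\big(\|u-\langle\hat h,u\rangle\hat h\|^2+Z^{-1}\|u\|^2\big). \tag{16}$$

By contractivity, $\|P_t\hat h-\hat h\|^2$ and $\|P_t^*\hat h-\hat h\|^2$ are both at most $2\hat D(t)$. Let $T_0=M_0/\gamma$ with $M_0$ fixed. Replacing $1-h$ by $\mathbf 1_\Omega$ and using (11), we get $\sup_{t\le T_0}\hat D(t)\to0$.

Let $u$ be a unit vector orthogonal to $1$ and $\hat h$. Then $\langle\hat h,P_tu\rangle=o(1)$ for $t\le T_0$, uniformly in $u$. Lemma 2 and (16) give

$$T_0\|P_{T_0}u\|^2\le\int_0^{T_0}\|P_tu\|^2dt\le C/\gamma+o(T_0).$$

Choose $M_0$ large. Then $\|P_{T_0}-\hat h\otimes\hat h\|\le1/10$ on mean-zero functions, for large $\beta$.

The resolvent of $P_{T_0}$ is therefore uniformly bounded on the circle of radius $1/2$ about the origin. The Riesz projection $S$ onto the spectrum outside this circle has rank one, and the eigenvalue is real and within $1/10$ of $1$. Since $S$ commutes with the semigroup,

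$$P_tS=e^{-\rho t}S,\qquad \|P_t(1-S)\|\le C2^{-t/T_0}.$$

Write the right and left eigenvectors as $\hat h+u_1$ and $\hat h+u_2$, with $u_1,u_2\perp\hat h$. Projecting their equations onto $\hat h^\perp$ gives $\|u_i\|\le C\hat D(T_0)^{1/2}\to0$. Projecting onto $\hat h$ gives $\rho T_0\to0$. This proves item 3 and $\rho/\gamma\to0$, and shows that $\rho$ is the gap.

Apply Lemma 2 to the right eigenvector. It gives $\mathcal E(\hat h+u_1)\le C\rho/\gamma$. By (16),

$$\|u_1\|^2+1/Z\le C\rho/\gamma,$$

which completes item 1. Finally,

$$|\hat D(t)-(1-e^{-\rho t})|=|\langle(1-P_t^*)\hat h,u_1\rangle|\le C\big(\hat D(t)\rho/\gamma\big)^{1/2},$$

and item 2 follows. ∎

Put $k=p\rho$. For fixed $M\ge1$ and $T=M/\gamma$, item 2 and (13) give

$$D(T)/T=\big(1+O(M^{-1/2})+o(1)\big)\,kZ. \tag{17}$$

It therefore suffices to follow trajectories for a time $M/\gamma$. At weak friction this time is exponentially long, and the next section controls it.

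## 7. Absence of Recrossings at Weak Friction

We begin with a deterministic lemma. It says that if each coordinate moves little while its own force is large, then the whole path moves little.

**Lemma 5.** *Let $A$ be a square matrix with nonzero principal minors. There is $C_A$ with the following property. Let $y,F$ be continuous paths on a compact interval, let $b$ be a constant vector, and let $\ell>0$. Suppose that:*

- *$|F-Ay-b|\le\ell$ throughout the interval;*
- *for each $i$, the oscillation of $y^i$ is at most $\ell$ on every subinterval where $|F^i|\ge\ell$.*

*Then the path $y$ has diameter at most $C_A\ell$.*

*Proof.* We argue by induction on the dimension; dimension zero is trivial. Let $C'$ bound the constants of the proper principal submatrices. Set $C_1=1+C'(1+\|A\|)$ and $C_2=2+2C_1\|A\|$.

If every coordinate of $Ay+b$ stays in $[-C_2\ell,C_2\ell]$, the claim follows from the invertibility of $A$.

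Otherwise $|(Ay_{t_0}+b)^i|>C_2\ell$ for some $t_0$ and $i$. Consider the maximal interval around $t_0$ on which $|y-y_{t_0}|\le2C_1\ell$. There $|F^i|\ge\ell$, so $y^i$ oscillates by at most $\ell$. The other coordinates then satisfy both hypotheses on this interval, with the principal submatrix, a new vector $b$, and the scale $(1+\|A\|)\ell$. By induction, the diameter of $y$ on this interval is at most $C_1\ell$. By maximality the interval is the whole domain. ∎

To apply the lemma, set $q_t=e^{\gamma t}(w_t-\xi_t)$, so that $\dot q_t=-e^{\gamma t}\nabla U(y_t)$. Define the virial $V_t=y_t\cdot q_t$.

**Lemma 6.** *There are $a_*>0$ and $\delta\in(0,r]$, with $B\cap\{|x|\le\delta\}=\emptyset$, such that for each $K\ge1$ there is $t_1(K)$ with the following property for large $\beta$. Suppose $\gamma T\le K$ and $T\le Ke^{a_*\beta}$. Consider a path with $|z_0|\le K$, and with $|\xi_t|\le K$ and $|H(z_t)|\le K$ on $[0,T]$. Then:*

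1. *$|x_t|<\delta$ on $[0,T]$.*
2. *If $V_{t_0}>t_0$ for some $t_0\in[t_1(K),T]$, then $|y_t\cdot e|>1$ on $[t_0,T]$.*

*Item 2 also holds in the saddle model with $\gamma=0$, for every $T$.*

*Proof.* For $|x|\le\delta\le r$, Taylor's formula gives

$$|y|\,|\nabla U-Ay|+|y\cdot\nabla U-2U|+|U-Q|\le C_f\delta|y|^2. \tag{18}$$

Fix a time $t\le T$ no later than the exit from this ball, and let $y^*=\max_{s\le t}|y_s|$. Since the speed is bounded, $y^*\le K+Ct$. Hence $|q_s|\le C_K(1+t)^2$ for $s\le t$.

Consider a subinterval of $[0,t]$ on which $|\partial_iU|\ge\ell$. There $q^i$ is monotone and $|\dot q^i_s|\ge e^{\gamma s}\ell$. The part where $|q^i|\le2Ke^K$ has length at most $4Ke^K/\ell$. On the rest, $|w^i_s|\ge e^{-\gamma s}|q^i_s|/2$, so (3) gives

$$|\dot y^i_s|\le\frac{Ce^{\gamma s}}{|q^i_s|}\le\frac C\ell\,\frac{|\dot q^i_s|}{|q^i_s|}.$$

The oscillation of $y^i$ is thus at most $n/\ell$, where $n=C\log(2+t)+C_K$.

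Apply Lemma 5 with $F=\nabla U(y)$, $b=0$ and $\ell=\sqrt n+C_f\delta y^*$. If $C_AC_f\delta\le1/2$, we obtain

$$(y^*)^2\le\tfrac12C_*\log(2+t)+C_K, \tag{19}$$

where $C_*$ depends on neither $K$ nor $\delta$. Now fix $\delta$ so small that also $C_fC_*\delta\le1/2$ and the ball misses $B$. Put $a_*=\delta^2/C_*$. For large $\beta$ the right side of (19) is below $\delta^2\beta$. The exit therefore cannot occur, which proves item 1.

For $t\ge t_1(K)$, (19) gives $|y_t|^2\le C_*\log t$. Suppose $V_t\ge t$ at such a time. Then $|q_t|\ge t/\sqrt{C_*\log t}$. After increasing $t_1(K)$, (3) gives $G(w_t)\ge\log t+K$, and hence $U(y_t)\le-\log t$. By (18),

$$y_t\cdot\nabla U(y_t)\le-\tfrac32\log t,\qquad Q(y_t)\le-\tfrac12\log t.$$

Since $\varphi(w)\cdot w\ge0$, a further increase of $t_1(K)$ ensures

$$\dot V_t=e^{\gamma t}\big(\varphi(w_t)\cdot(w_t-\xi_t)-y_t\cdot\nabla U(y_t)\big)>1.$$

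So the inequality $V_t>t$ persists. Finally, $Q(y)\ge-\lambda(y\cdot e)^2/2$ gives $|y_t\cdot e|>1$ once $\log t>\lambda$.

In the saddle model the left side of (18) vanishes everywhere, so no restriction on $T$ is needed. ∎

Let $\Phi_t$ be the Hamiltonian flow of $H_\infty=Q+G$, and let $\mathcal T$ be the set of points whose forward orbit is bounded.

**Lemma 7.** *The flow $\Phi_t$ has the following properties.*

1. *For every $E$, $\mu_\infty(\mathcal T\cap\{H_\infty\le E\})<\infty$.*
2. *Outside $\mathcal T$, $V_n>n$ for all large integers $n$. The complement of $\mathcal T$ is the union of two open invariant sets $F_\pm$, on which eventually $\pm y_t\cdot e>1$.*
3. *$\mathcal K(0)>0$.*

*Proof.* Here $V=y\cdot w$, and

$$\dot V=\varphi(w)\cdot w+2G(w)-2H_\infty. \tag{20}$$

On $\{H_\infty\le E\}$ this is bounded below, and it is at least $3$ when $|w|$ exceeds some $R$.

As $|z|\to\infty$, the time that the orbit spends in $\{|w|\le R\}$ during $[0,1]$ tends to zero. Indeed, if $|y|$ is large, then $\dot w=-Ay+O(1)$ is large with nearly constant direction. If $y$ is bounded and $|w|$ is large, then $|w|$ stays large. Hence there is a compact set $\mathcal C$ outside which $V\circ\Phi_1\ge V+2$ on $\{H_\infty\le E\}$.

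Let $V_*$ be the maximum of $|V|$ on $\mathcal C\cup\Phi_1\mathcal C$. If $V_n>V_*$ for some $n$, then $V$ increases by at least $2$ at every later step. Otherwise the orbit visits $\mathcal C$ and keeps returning to it within $V_*+2$ steps. It then eventually stays in a compact set $\mathcal C'$ that depends only on $E$. By Fatou's lemma and invariance, the points of the second kind have measure at most $\mu_\infty(\mathcal C')$. This proves item 1 and the first part of item 2. The rest of item 2 follows from Lemma 6, because $V_{t_0}>t_0$ is an open condition.

For item 3 we construct an orbit that crosses the saddle. The linearization at the origin is $\dot y=g''(0)w$, $\dot w=-Ay$. It has one unstable eigenvalue $\omega=\sqrt{\lambda g''(0)}$, with eigenvector $z^+=(g''(0)e,\omega e)$. Write $z=uz^++z'$, with $z'$ in the complementary invariant subspace. Give this subspace a norm that the linear flow does not increase.

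At $z_\varepsilon=(0,\varepsilon e)$ we have $u=\varepsilon/(2\omega)$ and $|z'|=C_0u$ for a fixed $C_0$. Within a small radius $r_0$ of the origin, and while $|z'|\le2C_0u$,

$$\dot u\ge\omega u/2,\qquad \tfrac d{dt}|z'|\le Cr_0u.$$

Hence $|z'|\le C_0u(0)+Cr_0u$, so the cone condition persists and the orbit reaches the sphere of radius $r_0$. As $\varepsilon\to0$, the exit points accumulate at a point $z_*$ with $|z_*'|\le Cr_0u_*$. For small $r_0$, this point has $y\cdot e>0$, $V>0$ and $H_\infty=G(0)$.

By (20), $V$ is nondecreasing on the orbit of $z_*$. So $w\ne0$ and $Q=G(0)-G(w)<0$ at all later times, and $y\cdot e$ stays positive. If the orbit were bounded, then $|w|$, and hence $\dot V$, would be bounded away from zero, which is a contradiction. Thus $z_*\in F_+$. By openness and invariance, $z_\varepsilon\in F_+$ for some $\varepsilon>0$.

The reflection $(y,w)\mapsto(-y,w)$ reverses the flow and fixes $z_\varepsilon$. By Lemma 6 there are a time $t_0$ and a neighborhood $O\subset\{|y\cdot e|<1\}$ of $z_\varepsilon$ such that $\pm y\cdot e>1$ on $\Phi_{\pm t}O$ for all $t\ge t_0$. The sets $\Phi_{-jt_0}O$ with $1\le j\le t/t_0-1$ are disjoint, and their points are on opposite sides at times $0$ and $t$. Therefore $N(t)\ge(t/t_0-2)\mu_\infty(O)$. ∎

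Let $\mathcal R_T$ be the event that, by time $T$, the path visits $B$ and afterwards visits $\{h=0\}$.

**Lemma 8.** *Suppose $\gamma\to0$ and $T=T_\beta\to\infty$, with $\gamma T\le M$ and $T\le Me^{a_*\beta}$. Then $D(T)/T\to\mathcal K(0)$, and*

$$\int|J(z)|\,\mathbb P_z(\mathcal R_T)\,\mu(dz)\to0. \tag{21}$$

*Here $a_*$ is given by Lemma 6. For $d=1$ it may be any number in $(0,\Delta/(1+\alpha))$.*

*Proof.* **Step 1: escaping trajectories do not return.** Fix $z$ and $\varepsilon>0$. By Lemma 3 there is $K\ge M$ such that the hypotheses of Lemma 6 hold with probability at least $1-\varepsilon$. On that event the path misses $B$. Hence $\mathbb P_z(\mathcal R_T)\to0$, and (21) follows by dominated convergence, using (12).

If $z\in F_\pm$, choose $t_0\ge t_1(K)$ at which the Hamiltonian orbit has $V>t_0$ and $\pm y\cdot e>1$. Local convergence and Lemma 6 give, for large $\beta$,

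$$\mathbb P_z\big(h(y_t)=\mathbf 1_{F_+}(z)\text{ for all }t\in[t_0,T]\big)\ge1-2\varepsilon. \tag{22}$$

**Step 2: the larger range in dimension one.** The planar flow $\Phi_t$ has a single equilibrium, which is a saddle, and hence no periodic orbit. By the Poincaré–Bendixson theorem, $\mathcal T$ lies in the null set $\{H_\infty=g(0)\}$.

Take $m'>0$ and $z\in F_+$; the case of $F_-$ is the same. On the Hamiltonian orbit $w\to\infty$. We can therefore choose $t_0$ such that $y_{t_0}>1$ and $q_{t_0}>Ke^K$ with probability tending to one. Work on the event that $|\xi|,|H|\le K$ up to time $T$.

While $0<x<m'$, the variable $q$ increases. So $w\ge e^{-K}q-K>0$, and $y$ increases as well. Reaching $m'$ would require $g(w)\ge\beta\Delta-K$, and thus $|w|\ge c_Ke^{\beta\Delta/(1+\alpha)}$. But $|w|\le C_K(1+\sqrt\beta\,T)$ until then, which excludes this for $a_*<\Delta/(1+\alpha)$. So (22) holds. Since $B$ cannot be reached before $t_0$ when $\beta$ is large, (21) holds too.

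**Step 3: the flux.** Fix $s>0$. By (14) and stationarity, for $t\ge s$,

$$D(t)-D(t-s)=\mathbb E_\mu\big[(h(y_s)-h(y_0))\,h(y_t)\big].$$

Integrate over $t\in[s,T]$ and divide by $T$. Since $D$ is Lipschitz,

$$\frac{sD(T)}T=\mathbb E_\mu\Big[\int_0^sJ(z_u)\,du\cdot\frac1T\int_s^Th(y_t)\,dt\Big]+o(1).$$

Replacing $J$ by $J_\infty\mathbf 1_{|x|\le r}$ costs $o(1)$. The first factor is then bounded, and it vanishes unless $|y_0\cdot e|\le1+Cs$ and $|x_0|\le2r$. On that set, (12) provides an integrable bound for the density of $\mu$.

For fixed $z$, the first factor converges in probability to $j_s(z)=\int_0^sJ_\infty(\Phi_uz)du$, and $|j_s|\le1$. Outside $\mathcal T$, the second factor converges to $\mathbf 1_{F_+}(z)$ by (22). By invariance, $\int_{F_+}j_s\,d\mu_\infty=s\int_{F_+}J_\infty d\mu_\infty$. Therefore, for every $E$,

$$\limsup\Big|\frac{D(T)}T-\int_{F_+}J_\infty d\mu_\infty\Big|\le\frac1s\int_{\mathcal T}|j_s|\,d\mu_\infty\le\frac{\mu_\infty(\mathcal T\cap\{H_\infty\le E\})}s+\int_{H_\infty>E}|J_\infty|\,d\mu_\infty.$$

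Let $s\to\infty$ and then $E\to\infty$, using Lemma 7. This gives $D(T)/T\to\int_{F_+}J_\infty d\mu_\infty$. The same computation applies to $D_\infty$ with $\gamma=0$. By (15), the limit is $\mathcal K(0)$. ∎

## 8. Proof of Theorem 1

**Step 1: the rate.** Take $T=M/\gamma$. If $\gamma_\infty=0$, then $D(T)/T\to\mathcal K(0)$ by Lemma 8. If $\gamma_\infty>0$, then local convergence, (12) and (14) give $D(T)\to D_\infty(M/\gamma_\infty)$. In both cases, let $\beta\to\infty$ and then $M\to\infty$ in (17), using (15). This yields

$$kZ\to\mathcal K(\gamma_\infty). \tag{23}$$

The limit is positive by Lemma 7 if $\gamma_\infty=0$, and by item 1 of Lemma 4 otherwise. In view of (5) and (13), it remains to prove that $k\tau$ converges in law to a standard exponential variable and that its mean tends to one.

**Step 2: an upper bound on $\tau$.** This step holds for every bounded friction. Fix $s>0$ and put $t=s/k$. Then $\gamma t\to\infty$ by Lemma 4. Let $\chi=\mathbf 1_{B^c}$ and $u_0=\mathbf 1_\Omega/\sqrt Z$. Since $f\ge-\Delta/2$ on $B^c\setminus\Omega$, we have $\mu(B^c\setminus\Omega)=o(Z)$. Hence, in $L^2(\mu)$,

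$$\chi/\|1\|=\sqrt{1-p}\,u_0+o(1),\qquad \chi\hat h=-\sqrt p\,u_0+o(1).$$

Item 3 of Lemma 4 now gives, in operator norm,

$$\chi P_t\chi=b(s)\,u_0\otimes u_0+o(1),\qquad b(s)=1-p+pe^{-s/p}.$$

Consequently, for each fixed $n$,

$$\mathbb P_\nu(x_{jt}\notin B\text{ for }j\le n)=Z^{-1}\langle\mathbf 1_\Omega,(\chi P_t\chi)^n\chi\rangle\to b(s)^n. \tag{24}$$

The same probability is at most $2(b(s)+o(1))^n$ for all $n$ simultaneously. So $k\tau$ has uniformly exponential tails, and

$$\mathbb E_\nu\tau\le C/\rho. \tag{25}$$

**Step 3: a bound on early escape.** Divide time into blocks of length $T=M/\gamma$. Under $\nu$, $h(y_0)=0$ with probability $1-o(1)$. If such a path reaches $B$, then by the end of that block there has been a block of one of two kinds.

In a block of the first kind, $h$ is zero at the start and positive at the end. The stationary mass of this event is at most

$$\langle1-h,P_Th\rangle+\mu(0<h<1)=D(T)+O(1).$$

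In a block of the second kind, $h$ is zero at both ends and the path visits $B$ in between. Before this visit, $\int|J(z_u)|du\ge1$. By stationarity and the Markov property, the mass of this event is at most $T\int|J|\,\mathbb P_z(\mathcal R_T)\,d\mu$. This is $o(T)$ by (21). When $\gamma_\infty>0$, (21) holds because $T$ and the speed are bounded, while $B$ is at distance of order $\sqrt\beta$ in the variable $y$.

We have $\nu\le\mu/Z$, $kT\to0$ and $1/T\le C/M$. A union bound over the blocks, together with (17) and (23), gives $\mathbb P_\nu(\tau\le s/k)\le s(1+CM^{-1/2})+o(1)$. Since $M$ is arbitrary,

$$\mathbb P_\nu(\tau\le s/k)\le s+o(1). \tag{26}$$

**Step 4: the exponential law.** With $t=s/k$, (24) and (26) give

$$\mathbb P_\nu(\tau\le t,\ x_t\notin B)\le s-1+b(s)+o(1)\le Cs^2+o(1).$$

The law of $z_{jt}$ restricted to $B^c$ is dominated by $\chi\mu/Z$, which is $\nu$ plus a measure of mass $o(1)$. So in each interval of length $t$, a visit to $B$ that is missed at both endpoints has probability at most $Cs^2+o(1)$. Hence

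$$b(s)^n-Cns^2-o(1)\le\mathbb P_\nu(k\tau>ns)\le b(s)^n+o(1).$$

Fix $u>0$ and take $s=u/n$. Let $\beta\to\infty$ and then $n\to\infty$. Since $b(s)=1-s+O(s^2)$, we get $\mathbb P_\nu(k\tau>u)\to e^{-u}$. The tail bound of Step 2 then gives $k\,\mathbb E_\nu\tau\to1$. ∎

## 9. Proof of Theorem 2

**Upper bound.** By passing to subsequences, we may assume that $\gamma$ is bounded away from zero or tends to zero. In the first case, (25) and item 1 of Lemma 4 give $\mathbb E_\nu\tau\le CZ$.

In the second case, take $T=\min\{\gamma^{-1},e^{a_*\beta}\}$. Lemmas 7 and 8 give $D(T)\ge cT$. Item 2 of Lemma 4 gives $D(T)\le CZ\rho/\gamma$. Hence $1/\rho\le CZ/(\gamma T)$, and (25) yields the upper bound in (7).

**Lower bound.** A path that starts in $\{h=0\}$ and reaches $B$ has $\int|J(z_u)|du\ge1$. Thus $\mathbb P_\nu(\tau\le t)\le o(1)+Ct/Z$, and so $\mathbb E_\nu\tau\ge ce^{\beta\Delta}$.

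Next divide time into blocks of length $1/\gamma$. The block in which the path first leaves $\Omega$ starts in $\Omega$. By (11) and stationarity,

$$\mathbb P_\nu(\tau\le n/\gamma)\le Cn\,e^{-\theta\beta\Delta}.$$

Taking $n$ to be a small multiple of $e^{\theta\beta\Delta}$ completes the proof of (7).

For $d=1$, let $\theta\uparrow\alpha/(1+\alpha)$ and $a_*\uparrow\Delta/(1+\alpha)$ in (7). This gives (8).

**The Gaussian case.** For $\alpha=2$ and $0<\theta<1$,

$$\mathcal Le^{\theta H}=\gamma\theta\big(d-(1-\theta)|w|^2\big)e^{\theta H}\le\gamma d\,e^{\theta H}.$$

The proof of (11) therefore applies with constants uniform in $\theta$. Choose $\theta=1-1/\beta$. The exit mass per block is then at most $C\int_\Omega e^{-H/\beta}dz\le C\beta^d$. The same union bound gives $\mathbb E_\nu\tau\ge c\gamma^{-1}\beta^{-d}e^{\beta\Delta}$. ∎

## 10. Proof of Proposition 1

Let $Z_\perp=\int_{e^\perp}e^{-Q}=(2\pi)^{(d-1)/2}(\lambda/|\det A|)^{1/2}$. Since $0\le\vartheta\le1$,

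$$2D_\infty(t)\le t\|J_\infty\|_{L^1(\mu_\infty)}=t\,Z_\perp\int|\varphi\cdot e|e^{-G}dw\int\vartheta'(s)e^{\lambda s^2/2}ds.$$

Equation (15) holds for every admissible $\vartheta$. Letting $\vartheta'$ concentrate at zero gives

$$\mathcal K(\gamma)\le\tfrac12Z_\perp\int|\varphi\cdot e|e^{-G}dw\le\tfrac12Z_\perp\sqrt I.$$

By (5), this is $\kappa(\gamma)\le\sqrt{\pi\lambda I/2}$.

Now let $e$ be the first coordinate direction and let $\gamma=0$. The pair $(y^1,w^1)$ evolves autonomously, with $\dot y^1=g'(w^1)$ and $\dot w^1=\lambda y^1$. The two quadrants where $y^1w^1>0$ are forward invariant. Hence an orbit crosses $\{y^1=0\}$ at most once. By Liouville's theorem, $N(t)$ is $t$ times the total flux through this hyperplane:

$$N(t)=t\,Z_\perp\int|g'|e^{-g}=2t\,Z_\perp e^{-g(0)}.$$

Finally,

$$e^{-g(0)}=\frac1\pi\int_0^\infty e^{-\omega^\alpha/\alpha}d\omega=\frac{\alpha^{1/\alpha}\,\Gamma(1+1/\alpha)}\pi.$$

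Substituting in (5) gives the stated value of $\kappa(0)$. ∎
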